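# On Minimax Error Exponents and Adaptive Ridge Classification Rules under a Condition Number Bound

Claude

*Autonomous unpublished manuscript*

A new observation is to be assigned to one of two $p$-variate normal populations whose means and common covariance matrix are known only through training samples. Suppose that the populations are at Mahalanobis distance $\Delta$ and that the condition number of the covariance matrix is at most $K$. For equal sample sizes, this article determines the minimax expected error rate over all classification rules to within a factor $(2+\Delta^2/p)^{Cp}$, where $C$ is an absolute constant. The result holds whenever the sample sizes and the dimension are at least two. It gives the exact error exponent when $K$ is fixed and $\Delta^2/p\to\infty$.

The bound is attained by a linear adaptive ridge rule that uses $K$ but not $\Delta$. Its ridge parameter is the smallest one that brings the estimated Mahalanobis distance below an explicit cap. If the number $N$ of observations is large and $p=o(N)$, the exponent changes form at $\Delta^2=4N$ and at $\Delta^2=N(1+K)^2/K$. Once $\Delta^2$ exceeds the second value by a fixed factor, the new rule is exponentially better than the usual linear discriminant rule at every point of the parameter space. We also bound its error rate when the condition number exceeds $K$, and show that some loss there is unavoidable.

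*Some key words:* Linear discriminant analysis; Ridge classification rules; Error rate; Error exponent; Minimax rule; Kantorovich inequality; Wishart matrix.

## 1 Introduction

Suppose that independent training samples of sizes $n_1,n_2\ge2$ are drawn from $N_p(\mu^{(1)},\Sigma)$ and $N_p(\mu^{(2)},\Sigma)$, where $p\ge 2$ and $\Sigma$ is nonsingular. A further observation $X$ comes from either population with probability $1/2$. The error rate $e(\varphi,\vartheta)$ of a rule $\varphi$ at $\vartheta=(\mu^{(1)},\mu^{(2)},\Sigma)$ is the probability that $X$ is misclassified, averaged over the training samples. We write
$$
n=n_1+n_2-2,\qquad N=n_1+n_2+1,\qquad k=\min(n_1,n_2),
$$
$$
\delta=\mu^{(1)}-\mu^{(2)},\qquad \Delta^2=\delta'\Sigma^{-1}\delta .
$$
Let $d=\bar X^{(1)}-\bar X^{(2)}$ and $M=(\bar X^{(1)}+\bar X^{(2)})/2$, and let $S$ be the unbiased pooled covariance matrix. A ridge classification rule assigns $X$ to the first population if
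$$
(X-M)'(S+\hat\lambda I)^{-1}d\ge0, \tag{1}
$$
and to the second otherwise. The choice $\hat\lambda=0$ gives the usual rule of Anderson (1951), which we call *USUAL*.

Ridge rules go back to DiPillo (1976) and Friedman (1989). Loh (1993) derived a large sample formula for the best ridge parameter and turned it into an adaptive rule, *ASYMP*. He noted the lack of finite sample optimality results beyond special cases such as those of Das Gupta (1965), and regarded a nonasymptotic treatment of his rule as intractable. He also observed that his expansion breaks down when $\Delta$ is large compared with the sample sizes, but expected all reasonable rules to do very well there.

Later work has mainly concerned high dimensions. Dobriban and Wager (2018) and Wang and Jiang (2018) found limiting error rates of ridge rules for bounded $\Delta$. When $\Delta$ grows slowly, Shao et al. (2011) and Cai and Zhang (2019) recover the exponent $\Delta^2/8$ of the rule with known parameters. Minsker, Ndaoud and Shen (2021) obtain minimax bounds in terms of Euclidean separation, with unspecified constants in the exponent. For finite alphabets, error exponents with training data were studied by Gutman (1989) and by Merhav and Ziv (1991). As far as we know, the minimax exponent of the normal problem has not been found when $\Delta^2$ is comparable to or larger than the sample size.

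This article finds that exponent and shows that a rule of the form (1) attains it. For $1\le K\le\infty$, let $\Theta(\Delta,K)$ be the set of $\vartheta$ with Mahalanobis distance $\Delta$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le K$. Put
$$
R(\Delta,K)=\inf_\varphi\ \sup_{\vartheta\in\Theta(\Delta,K)}e(\varphi,\vartheta).
$$
The infimum is over all rules. They may be nonlinear or randomized, and may depend on $\Delta$ and $K$. Let $c_K=4K/(1+K)^2$, with $c_\infty=0$, and define
$$
t(c)=\frac{c}{k+1+\sqrt{(k+1)^2-(2k+1)c}},\qquad 0\le c\le1,
$$
$$
H_r=H_r(\Delta,K)=\inf_{c_K\le c\le 1,\ c>0}\Big\{\frac{k\Delta^2}{4}\,t(c)+\frac r2\log\frac1c\Big\},\qquad r\ge0. \tag{2}
$$
The function $t$ is increasing, and
$$
c/(2k+2)\le t(c)\le c/(2k+1). \tag{3}
$$

The new rule, which we call *CAP*, is (1) with
$$
\hat\lambda=\max\Big\{0,\ \lambda_{\max}\Big(\frac{dd'}{D_*^2}-S\Big)\Big\},\qquad D_*^2=\frac{2n\,[1-t(c_K)]}{k\,t(c_K)}. \tag{4}
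$$
Equivalently, $\hat\lambda$ is the smallest $\lambda\ge0$ for which $d'(S+\lambda I)^{-1}d\le D_*^2$, and equality holds whenever $\hat\lambda>0$. By (3),
$$
4n/c_K\le D_*^2\le(1+1/k)\,4n/c_K. \tag{5}
$$
The rule is location, scale and orthogonal equivariant, and it does not involve $\Delta$. If $K<\infty$ and $p>n$, then almost surely $d$ is outside the range of $S$, so $\hat\lambda>0$ and the rule is well defined. If $K=\infty$ we take $D_*^2=\infty$, and *CAP* is *USUAL*.

**Theorem 1** *Let $\Delta>0$ and $1\le K\le\infty$, with $p\le n$ if $K=\infty$. Put $r=\max(n-p+1,0)$.*

*(a) For every $\vartheta\in\Theta(\Delta,K)$,*
$$
e(CAP,\vartheta)\le(4+H_r/p)^{4p}\,e^{-H_r}.
$$

*(b) If $n_1=n_2$, then*
$$
R(\Delta,K)\ge\frac{e^{-H_N}}{6(1+\sqrt{2H_N})}.
$$
*For arbitrary $n_1,n_2$ this holds with $H_N$ replaced by the quantity $\bar H$ in (7) below.*

*(c) There is an absolute constant $C$ such that, if $n_1=n_2$,*
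$$
(2+\Delta^2/p)^{-Cp}e^{-H_N}\le R(\Delta,K)\le\sup_{\Theta(\Delta,K)}e(CAP,\vartheta)\le(2+\Delta^2/p)^{Cp}e^{-H_N}. \tag{6}
$$
*The last inequality also holds if $n_1\ne n_2$.*

Since $k\ge2$ and $c_K\ge1/K$, (3) gives $H_r\ge\Delta^2/(12K)$ for every $r\ge 0$. So for $n_1=n_2$ and fixed finite $K$, the exact minimax exponent is $H_N$ whenever $\Delta^2/p\to\infty$, whether or not the sample sizes grow.

For large samples the exponent takes a simpler form. Let $\bar H$ be the minimum of $c\Delta^2/8+(N/2)\log(1/c)$ over $c_K\le c\le1$, that is,
$$
\bar H=\begin{cases}
\Delta^2/8 & \text{if } \Delta^2\le4N,\\[2pt]
\dfrac N2\Big[1+\log\dfrac{\Delta^2}{4N}\Big] & \text{if } 4N\le\Delta^2\le4N/c_K,\\[6pt]
\dfrac{c_K\Delta^2}{8}+\dfrac N2\log\dfrac1{c_K} & \text{if } \Delta^2\ge4N/c_K.
\end{cases} \tag{7}
$$
By (3), $k\bar H/(k+1)\le H_N\le\bar H$.

**Corollary 1** *Let $N\to\infty$ and $\Delta\to\infty$, with $n_1/n_2$ bounded away from $0$ and $\infty$. Suppose that $K<\infty$ is fixed and $p=o(N+\Delta^2)$, or that $K=\infty$ and $p=o(N)$. Then both $R(\Delta,K)$ and $\sup_{\Theta(\Delta,K)}e(CAP,\vartheta)$ equal $\exp\{-[1+o(1)]\bar H\}$.*

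Thus ignorance of the parameters costs nothing in the exponent up to $\Delta^2=4N$. In the middle range it has a cost, but *USUAL* still has the minimax exponent. In the third range *USUAL* falls behind, while *CAP* remains optimal among all rules. Section 2 proves these results. Section 3 compares *CAP* with earlier rules and examines the effect of a wrong value of $K$.

Several ingredients come from earlier work.

- Bickel and Levina (2004) used the Kantorovich inequality to bound the error rate of a rule that ignores correlations, and this is the source of the term $c_K\Delta^2/8$. Donoho and Ghorbani (2018) make related use of the inequality.
- With known means, the exponent of *USUAL* can be read off from the beta law of Reed, Mallett and Brennan (1974).
- Fixing a ridge parameter by a scalar constraint is familiar in beamforming (Cox, Zeskind and Owen 1987).
- When $\hat\lambda>0$, the direction of *CAP* is the leading eigenvector of a weighted difference of scatter matrices, as in the criterion of Li, Jiang and Zhang (2006).
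- The lower bounds use the classical two point method with exponential tilting.

The main new step is the cap (4), together with Lemmas 1 and 2, which show that it meets the two point bound exactly.

We close the section with a remark on scope. The results concern the expected error rate, which for large $\Delta$ is governed by rare training samples. They do not rank the rules on a typical training sample. They also do not determine the minimax error rate when $\Delta$ is bounded, or the exponent when $p$ is at least of order $N+\Delta^2$.

## 2 Nonasymptotic Error Rate Bounds

Write $\|x\|^2=x'\Sigma^{-1}x$, and let $|x|$ be the Euclidean norm. Put $\varepsilon=1/(2k+1)$ and $g(c)=t(c)/[1-t(c)]$. Then $t=t(c)$ satisfies
$$
t^2-(1+\varepsilon)t+\varepsilon c=0,\qquad t\le\varepsilon. \tag{8}
$$
Let $a$ be the positive multiple of $(S+\hat\lambda I)^{-1}d$ for which $a'\Sigma a=1$. Thus $0<a'd\le\|d\|$. Let $w_1\ge\cdots\ge w_p$ be the eigenvalues of the Wishart matrix $n\Sigma^{-1/2}S\Sigma^{-1/2}$.

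We begin with two algebraic inequalities. The first accounts for the error in $d$ and the second for the error in $S$.

**Lemma 1** *For every $0<c\le1$,*
$$
\|d-\delta\|^2+\varepsilon(a'\delta)_+^2\ \ge\ t(c)\Delta^2-g(c)\big[\|d\|^2-(a'd)^2/c\big].
$$

*Proof.* Write $t=t(c)$ and $g=g(c)$. The components of $\Sigma^{-1/2}d$ and $\Sigma^{-1/2}\delta$ along the unit vector $\Sigma^{1/2}a$ are $x=a'd>0$ and $y=a'\delta$. Call the orthogonal components $u$ and $v$. Minimizing over $v$ gives
$$
|u-v|^2-t|v|^2\ge-g|u|^2 .
$$
If $y\ge0$, minimizing over $y$ and using (8) gives
$$
(x-y)^2+\varepsilon y_+^2-ty^2\ \ge\ \frac{\varepsilon-t}{1+\varepsilon-t}\,x^2=g\Big(\frac1c-1\Big)x^2 .
$$
If $y<0$ the left side is at least $x^2$, so the same bound holds. Adding the two inequalities proves the lemma. $\square$

**Lemma 2** *Suppose that the condition number of $\Sigma$ is at most $K$. Almost surely there is a $c\in[c_K,1]$, $c>0$, depending on the training samples, such that*
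$$
\frac k2\,g(c)\big[\|d\|^2-(a'd)^2/c\big]\le w_1+w_p-2\sqrt{w_1w_p/c}.
$$

*Proof.* Put $D^2=d'(S+\hat\lambda I)^{-1}d$ and $m=a'Sa$. Almost surely $Sd\ne0$, and hence $m>0$. The definition of $a$ gives
$$
Sa+\hat\lambda a=\frac{a'd}{D^2}\,d,\qquad m+\hat\lambda|a|^2=\frac{(a'd)^2}{D^2}. \tag{9}
$$

Suppose first that $\hat\lambda>0$. By the Cauchy–Schwarz inequality,
$$
\frac{\|d\|^2}{D^2}=\frac{\|Sa+\hat\lambda a\|^2}{m+\hat\lambda|a|^2}\le\frac{\|Sa\|^2}{m}+\frac{\hat\lambda\|a\|^2}{|a|^2}.
$$
The Kantorovich inequality states that $(a'\Sigma a)(a'\Sigma^{-1}a)\le|a|^4/c_K$. So the last term is at most $\hat\lambda|a|^2/c_K$. By the second part of (9),
$$
\frac1{D^2}\Big[\|d\|^2-\frac{(a'd)^2}{c}\Big]\le\frac{\|Sa\|^2}{m}-\frac mc \tag{10}
$$
holds with $c=c_K$. If $\hat\lambda=0$, then (9) shows that (10) holds with equality for every $c>0$.

Next let $\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $l_i=w_i/n$. The matrix $(l_1I-\tilde S)(\tilde S-l_pI)$ is nonnegative definite. Evaluating it at $\Sigma^{1/2}a$ gives $\|Sa\|^2\le(l_1+l_p)m-l_1l_p$. Since $l_1l_p/m+m/c\ge2\sqrt{l_1l_p/c}$, (10) implies
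$$
\frac n{D^2}\big[\|d\|^2-(a'd)^2/c\big]\le w_1+w_p-2\sqrt{w_1w_p/c}. \tag{11}
$$

If $\hat\lambda>0$, then $n/D^2=n/D_*^2=kg(c_K)/2$, and we take $c=c_K$. If $\hat\lambda=0$, then $n/D^2\ge kg(c_K)/2$, and we take $c=\max\{c_K,(a'd)^2/\|d\|^2\}$. The bracket in (11) is then nonnegative, and it is zero unless $c=c_K$. In both cases (11) gives the result. $\square$

*Proof of Theorem 1(a).* By symmetry we may suppose that $X$ comes from the first population. Put $u_0=X-\mu^{(1)}$, $u_i=\bar X^{(i)}-\mu^{(i)}$ for $i=1,2$, and
$$
Y=n_1\|u_1\|^2+n_2\|u_2\|^2+(a'u_0)^2 .
$$
Given the training samples, $a'u_0$ is standard normal. Hence $Y\sim\chi^2_{2p+1}$, and $Y$ is independent of $S$. With $f=a'(u_1+u_2)/2$, the parallelogram law gives
$$
Y\ge\frac k2\|d-\delta\|^2+2kf^2+(a'u_0)^2 .
$$

Now suppose that $X$ is misclassified. Then $a'\delta/2\le f-a'u_0$, so that
$$
\frac14(a'\delta)_+^2\le\Big(1+\frac1{2k}\Big)\big[2kf^2+(a'u_0)^2\big].
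$$
Therefore $Y\ge(k/2)[\|d-\delta\|^2+\varepsilon(a'\delta)_+^2]$. Applying Lemma 1 with the $c$ of Lemma 2, we obtain
$$
Y+w_1+w_p-2\sqrt{w_1w_p/c}\ \ge\ k\Delta^2t(c)/2. \tag{12}
$$
Define
$$
Z=\begin{cases}Y+w_1+w_p-2r-r\log(w_1w_p/r^2)&\text{if }p\le n,\\ Y+w_1&\text{if }p>n.\end{cases} \tag{13}
$$
If $p\le n$, apply $x\ge r+r\log(x/r)$ to $x=\sqrt{w_1w_p/c}$. If $p>n$, then $r=0$ and $w_p=0$. In either case (12) gives
$$
Z\ge k\Delta^2t(c)/2+r\log(1/c)\ge2H_r .
$$
Lemma 3 (see Appendix) states that $P(Z\ge2h)\le(4+h/p)^{4p}e^{-h}$ for $h\ge0$. This proves (a). $\square$

*Proof of Theorem 1(b).* Fix $c\in[c_K,1]$ with $c>0$. Let $\rho=\sqrt{1-c}$ and
$$
\Sigma_\pm=\begin{pmatrix}1&\pm\rho\\ \pm\rho&1\end{pmatrix}\oplus I_{p-2}.
$$
Both matrices have condition number $(1+\rho)/(1-\rho)\le K$. We shall choose points $\vartheta_\pm\in\Theta(\Delta,K)$ with these covariance matrices. Let $P_+$ be the law of all $N$ observations under $\vartheta_+$ with $X$ from the first population. Let $P_-$ be their law under $\vartheta_-$ with $X$ from the second.

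All means will vanish in the last $p-2$ coordinates, so those coordinates serve only as a randomization. We shall transform the other $2N$ coordinates, one to one, into vectors $A,B\in\mathbb R^N$. The mean of $A$ will be the same under $P_+$ and $P_-$, and under $P_\pm$
$$
\xi=A-EA\sim N_N(0,I),\qquad B\mid A\sim N_N\big(\pm(b+\rho\xi),\,cI\big), \tag{14}
$$
for a constant vector $b$.

*(i) Arbitrary sample sizes.* At both points take $\mu^{(1)}=-\mu^{(2)}=(\sqrt c\,\Delta/2,0,\ldots,0)'$. Let $B$ consist of the first coordinate of $X$ and the second coordinates of the training observations. Let $A$ consist of the complementary coordinates. Then (14) holds with $|b|^2=c\Delta^2/4$.

*(ii) Equal sample sizes.* By (8), $t=t(c)$ is an eigenvalue of
$$
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\begin{pmatrix}\varepsilon&0\\0&1\end{pmatrix}.
$$
Let $(x,y)'$ be a corresponding eigenvector and put $\delta_\pm=(x,\pm y,0,\ldots,0)'$. Scale it so that $\delta_\pm'\Sigma_\pm^{-1}\delta_\pm=\Delta^2$. Then $\varepsilon x^2+y^2=t\Delta^2$.

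Give $\vartheta_\pm$ the mean difference $\delta_\pm$, and locate the means so that the sum of all $N$ observations has expectation zero under $P_\pm$. An orthogonal transformation of the observations produces $N$ independent vectors with covariance matrix $\Sigma_\pm$. Two of them are
$$
U_1=\sqrt{k/2}\;d,\qquad U_2=\sqrt{2k\varepsilon}\,(X-M).
$$
In the first two coordinates their means are $\sqrt{k/2}\,(x,\pm y)$ and $\sqrt{k\varepsilon/2}\,(\pm x,y)$. The others are the normalized total and the within-sample contrasts, and have mean zero. Let $B$ consist of the first coordinate of $U_2$ and the second coordinates of the other $N-1$ vectors, and let $A$ consist of the complementary coordinates. Then (14) holds with
$$
|b|^2=(k/2)(\varepsilon x^2+y^2)=k\Delta^2t/2 .
$$

In either construction put $Q=|b+\rho\xi|^2/c$ and $h=|b|^2/2+(N/2)\log(1/c)$. Let $\alpha$ and $\beta$ be the probabilities that a given rule errs under $P_+$ and $P_-$. Then $\alpha\le2e(\varphi,\vartheta_+)$ and $\beta\le2e(\varphi,\vartheta_-)$. The Neyman–Pearson lemma, applied conditionally on $A$, gives $\alpha+\beta\ge2E\Phi(-\sqrt Q)$, where $\Phi$ is the standard normal distribution function. The Mills ratio at $x\ge0$ is at least $1/(1+x)$. Hence
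$$
R(\Delta,K)\ge\frac12E\Phi(-\sqrt Q)\ge\frac1{2\sqrt{2\pi}}\,E\frac{e^{-Q/2}}{1+\sqrt Q}.
$$

Since $c+\rho^2=1$, a Gaussian integral gives $Ee^{-Q/2}=c^{N/2}e^{-|b|^2/2}=e^{-h}$. Under the law tilted by $e^{h-Q/2}$, the vector $b+\rho\xi$ is $N_N(cb,c\rho^2I)$. The tilted mean of $Q$ is therefore $c|b|^2+N(1-c)\le2h$. As $1/(1+\sqrt q)$ is convex and decreasing in $q$, Jensen's inequality gives
$$
R(\Delta,K)\ge\frac{e^{-h}}{6(1+\sqrt{2h})}.
$$
The best choice of $c$ makes $h=\bar H$ in (i) and $h=H_N$ in (ii). This proves (b). $\square$

*Proof of Theorem 1(c).* The function $s\mapsto H_s$ is nondecreasing and concave, and $N-r\le p+2$. With $j=p+2$ it follows that $H_N-H_r\le H_j-H_0$. To bound $H_j$, take $c=\max(c_K,c_1)$ in (2), where $c_1=[1+\Delta^2/(4j)]^{-1}$. By (3), $k\Delta^2t(c)/4\le H_0+c_1\Delta^2/8\le H_0+j/2$. Therefore
$$
H_N-H_r\le\frac j2\Big[1+\log\Big(1+\frac{\Delta^2}{4j}\Big)\Big].
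$$
Also $H_r\le H_N\le\Delta^2/8$ and $(2+\Delta^2/p)^p\ge2+\Delta^2$. Now (6) follows from (a) and (b). $\square$

*Proof of Corollary 1.* We have $\bar H\to\infty$, so Theorem 1(b) gives the lower bound on both error rates. For the upper bound we may pass to subsequences and consider two cases.

Suppose that $\Delta^2/N$ is bounded away from zero. Then $p\log(2+\Delta^2/p)=o(\bar H)$. For $K<\infty$ this holds because $p=o(\Delta^2)$ and $\bar H\ge c_K\Delta^2/8$. For $K=\infty$ it holds because $p=o(N)$ and $\bar H$ is of order $N\log(2+\Delta^2/N)$. Since $H_N/\bar H\to1$, the last inequality in (6) gives the result.

Suppose instead that $\Delta^2=o(N)$. Then $p=o(N)$, and eventually $\bar H=\Delta^2/8$. Fix $0<\eta<1$. By Davidson and Szarek (2001, Theorem II.13), each of the events $\sqrt{w_1}>\sqrt n+\sqrt p+x$ and $\sqrt{w_p}<\sqrt n-\sqrt p-x$ has probability at most $e^{-x^2/2}$. Also $n_i\|u_i\|^2\sim\chi^2_p$. So outside an event whose probability is exponentially small in $N$, all $w_i/n$ lie in $[1-\eta,1+\eta]$ and $\|u_1\|,\|u_2\|\le1$.

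Outside that event, $d'S^{-1}d\le(\Delta+2)^2/(1-\eta)<4n$ for large $N$, so $\hat\lambda=0$ by (5). The Kantorovich inequality for $\tilde S^{-1}$ gives $a'd\ge\sqrt{1-\eta^2}\,(\Delta-2)$. The conditional error rate is at most $\Phi(1-a'd/2)$. The exceptional event is negligible because $\Delta^2=o(N)$, and letting $\eta\downarrow0$ completes the proof. $\square$

## 3 Comparison Study

We first compare *CAP* with *USUAL*. The comparison holds at every point of $\Theta(\Delta,K)$. In particular it holds when $\delta$ lies along the eigenvector of the smallest eigenvalue of $\Sigma$, the configuration that favored *USUAL* in the simulations of Loh (1993).

**Theorem 2** *Let $n_1=n_2$, $p\le n$ and $K<\infty$. There is an absolute constant $C$ such that, for every $\vartheta\in\Theta(\Delta,K)$,*
$$
\frac{e(CAP,\vartheta)}{e(USUAL,\vartheta)}\le(2+\Delta^2/p)^{Cp}\exp\{-[H_N(\Delta,K)-H_N(\Delta,\infty)]\}.
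$$
*If $K$ is fixed, $N\to\infty$, $p=o(N)$ and $\Delta^2/(4N)\to\gamma\in(1/c_K,\infty)$, the right side equals*
$$
\exp\Big\{-\frac N2\big[\gamma c_K-1-\log(\gamma c_K)+o(1)\big]\Big\}.
$$

*Proof.* The rule *USUAL* is affine invariant, so its error rate is constant on $\Theta(\Delta,\infty)$. It is therefore at least $R(\Delta,\infty)$. Now apply (6) with $K$ and with $\infty$, and use (7). $\square$

The contrast is greater for fixed sample sizes. As $\Delta\to\infty$ we have $H_N(\Delta,\infty)=O(\log\Delta)$. So the error rate of *USUAL* decreases no faster than a power of $\Delta$, while that of *CAP* decreases exponentially in $\Delta^2$.

We turn to the rules of Loh (1993). They use the matrix $(1-\lambda)S+\lambda p^{-1}(\mathrm{tr}S)I$ in (1), with $0\le\lambda\le1$. The choice $\lambda=1$ is the Euclidean distance rule. With $D_j^2=d'S^{-j}d$, the rule *ASYMP* takes for $\lambda$ the truncation to $[0,1]$ of
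$$
\frac{p}{\mathrm{tr}S}\cdot\frac{(n_1^{-1}+n_2^{-1})(\mathrm{tr}S^{-1}-pD_2^2/D_1^2)+n^{-1}(D_1^2\,\mathrm{tr}S^{-1}-D_2^2)}{D_3^2-D_2^4/D_1^2}. \tag{15}
$$
For a positive definite matrix $G$, let
$$
\kappa(G)=\frac{(\delta'G^{-1}\delta)^2}{\Delta^2\,\delta'G^{-1}\Sigma G^{-1}\delta}.
$$
This depends on $\delta$ only through its direction.

**Proposition 1** *Fix $p$, $\Sigma$ and the direction of $\delta$. Let $n_1=n_2\to\infty$ and $\Delta^2/(4N)\to\gamma\in(0,\infty)$. Write $J(\varphi)=\limsup\,[-(2/N)\log e(\varphi,\vartheta)]$.*

*(a) If $\gamma>1$, then $J(ASYMP)\le1+\log\gamma$.*

*(b) For a constant $\lambda\in(0,1]$, we have $J\le\gamma\,\kappa\big((1-\lambda)\Sigma+\lambda p^{-1}(\mathrm{tr}\Sigma)I\big)$.*

*Proof.* The event $\|u_1\|,\|u_2\|\le1$ is independent of $S$, and its probability tends to one. On it, a rule that uses the matrix $G$ has conditional error rate $\exp\{-(N/2)[\gamma\kappa(G)+o(1)]\}$, uniformly on compact sets of positive definite $G$. Since $S\to\Sigma$ in probability, (b) follows.

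For (a), Cramér's theorem shows that every neighborhood of a positive definite $G$ contains $S$ with probability at least $\exp\{-(N/2)[L(G)+o(1)]\}$, where
$$
L(G)=\mathrm{tr}(\Sigma^{-1}G)-p-\log\det(\Sigma^{-1}G).
$$
Take an orthonormal basis whose first vector is parallel to $\Sigma^{-1/2}\delta$, and in it define $G_0$ by
$$
\Sigma^{-1/2}G_0\Sigma^{-1/2}=\Big[\frac1\gamma\begin{pmatrix}2\gamma-1&\sqrt{\gamma-1}\\ \sqrt{\gamma-1}&1\end{pmatrix}\Big]\oplus I_{p-2}.
$$
Then $L(G_0)=\log\gamma$ and $\kappa(G_0)=1/\gamma$. Arbitrarily close to $G_0$ there is a $G$ of which $\delta$ is not an eigenvector. For $S$ near $G$ and $\|u_1\|,\|u_2\|\le 1$, the denominator in (15) is of exact order $N$ and the numerator is bounded, so $\lambda\to0$ uniformly. Shrinking the neighborhood gives $J(ASYMP)\le L(G)+\gamma\kappa(G)$. Now let $G\to G_0$. $\square$

The factor $\kappa$ in (b) is less than one unless $\delta$ is an eigenvector of $\Sigma$. So for $K>1$, no constant positive $\lambda$ has the minimax exponent in the first range of (7), while *ASYMP* fails in the third. For $\lambda=1$ the factor equals $c_K$ at the points of construction (i) with $c=c_K$. Table 1 evaluates the formulas.

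**Table 1**

Limits of $-(2/N)\log$ (maximum error rate) for $K=4$, fixed $p$, $n_1=n_2$ and $\Delta^2=4\gamma N$

| $\gamma$ | 1 | 1.5 | 4 | 16 | 64 |
|---|---|---|---|---|---|
| Parameters known | 1.00 | 1.50 | 4.00 | 16.00 | 64.00 |
| *CAP* (minimax) | 1.00 | 1.41 | 3.01 | 10.69 | 41.41 |
| *USUAL* | 1.00 | 1.41 | 2.39 | 3.77 | 5.16 |
| *ASYMP* (at most) | 1.00 | 1.41 | 2.39 | 3.77 | 5.16 |
| Euclidean rule (at most) | 0.64 | 0.96 | 2.56 | 10.24 | 40.96 |

It remains to ask what *CAP* loses if the condition number exceeds $K$, and whether another rule could avoid the loss. Part (b) below is a constrained risk inequality in the spirit of Brown and Low (1996).

**Theorem 3** *(a) Let $p\le n$ and $K<\infty$, and put $F=(r/2)\log(1+K/6)$ with $r=n-p+1$. For every $\vartheta$, whatever its condition number,*
$$
e(CAP,\vartheta)\le e(USUAL,\vartheta)+(4+F/p)^{4p}e^{-F}.
$$

*(b) Let $\Delta^2\ge2N$. For every $\vartheta\in\Theta(\Delta,\infty)$ there is a $\vartheta'\in\Theta(\Delta,\infty)$ with the same means such that, for every rule $\varphi$ and every $0<x\le\Delta$,*
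$$
\frac{e(\varphi,\vartheta)}{\Phi(-x)}+2e(\varphi,\vartheta')\ge\frac12\Big(\frac{x}{7\Delta}\Big)^N .
$$

*Proof.* (a) The two rules agree when $\hat\lambda=0$. Suppose that $\hat\lambda>0$ and that *CAP* misclassifies an observation from the first population. Then $a'd/2\le a'(u_1-u_0)$, so $(a'd)^2\le4(1+1/k)Y\le6Y$. By (9) and (5), $(a'd)^2\ge D_*^2w_p/n\ge Kw_p$. Hence
$$
Z\ge\Big[w_1-r-r\log\frac{w_1}r\Big]+\Big[\Big(1+\frac K6\Big)w_p-r-r\log\frac{w_p}r\Big]\ge r\log\Big(1+\frac K6\Big).
$$
Lemma 3 now gives the bound. The second population is treated in the same way.

(b) Use construction (i) of Section 2 with $c=N/\Delta^2$. Then $\rho^2\ge1/2$ and $|b|=\sqrt N/2$. After an affine change of coordinates we may suppose that $\vartheta=\vartheta_+$, and we take $\vartheta'=\vartheta_-$.

Let $\alpha_A$ and $\beta_A$ be the conditional error probabilities given $A$. By (14) and the Neyman–Pearson lemma, $\beta_A\le1/2$ implies $\alpha_A\ge\Phi(-2\sqrt Q)$. So $\alpha_A/\Phi(-x)+2\beta_A\ge1$ on the event $2\sqrt Q\le x$.

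This event occurs whenever $b+\rho\xi$ lies in the cube of side $x/\Delta$ centered at the origin. The cube is within distance $\sqrt N$ of $b$, so on it the density of $b+\rho\xi$ is at least $(2\pi)^{-N/2}e^{-N}\ge7^{-N}$. Therefore $\alpha/\Phi(-x)+2\beta\ge[x/(7\Delta)]^N$. Since $\alpha\le2e(\varphi,\vartheta)$ and $\beta\le2e(\varphi,\vartheta')$, this proves (b). $\square$

To interpret the theorem, fix $K<\infty$ and the sample sizes, with $p\le n$, and let $\Delta\to\infty$. Suppose that a rule has error rate at most $\exp\{-\Delta^2/(16K)\}$ at some point of $\Theta(\Delta,\infty)$, as *CAP* eventually does throughout $\Theta(\Delta,K)$. Part (b) with $x=\Delta/(4\sqrt K)$ shows that its maximum error rate over all covariance matrices is asymptotically at least $\tfrac14(28\sqrt K)^{-N}$.

The error rate of *USUAL* tends to zero uniformly, by Theorem 1(a). Hence no rule can satisfy the upper bound in (6) for all $\Delta$ both with a finite $K$ and with $K=\infty$. By part (a), the maximum error rate of *CAP* over all covariance matrices is asymptotically at most $(4+F/p)^{4p}e^{-F}$. When $K\to\infty$ and $p=o(N)$, this upper bound and the lower bound above both have logarithm $-[1+o(1)](N/2)\log K$. To that order, *CAP* loses no more than it must.

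## 4 Conclusion

For equal sample sizes and a bounded condition number, the minimax error rate is $e^{-H_N}$ up to a factor $(2+\Delta^2/p)^{Cp}$ that does not depend on the sample size. One linear adaptive ridge rule achieves this for all $\Delta$ at once. It leaves the usual rule unchanged until the estimated squared distance reaches about $n(1+K)^2/K$, and then adds just enough ridge to hold it there. For well separated populations the gain over the usual rule is exponential, and no rule can obtain it without a loss at some other covariance matrix. The exact exponent for fixed unequal sample sizes, and for $p$ of the same order as $N+\Delta^2$, is not settled here.

## 5 Appendix

**Lemma 3** *Let $Z$ be given by (13), where $Y\sim\chi^2_{2p+1}$ is independent of $(w_1,w_p)$. Then for all $h\ge0$,*
$$
P(Z\ge2h)\le(4+h/p)^{4p}e^{-h}.
$$

*Proof.* Suppose first that $p\le n$. We bound the joint density of the extreme eigenvalues by a variant of the method of Chen and Dongarra (2005). The ordered eigenvalues have density (Muirhead 1982, Corollary 3.2.19)
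$$
C_{n,p}\prod_iw_i^{(n-p-1)/2}e^{-w_i/2}\prod_{i<j}(w_i-w_j),\qquad
C_{n,p}=\frac{\pi^{p/2}2^{-np/2}}{\prod_{i=1}^p\Gamma(\frac{n-i+1}2)\Gamma(\frac i2)}.
$$
With the convention $C_{n-2,0}=1$, the duplication formula gives
$$
C_{n,p}/C_{n-2,p-2}=[4\Gamma(n-1)\Gamma(p-1)]^{-1}.
$$
For $1<i<p$ we have $(w_1-w_i)(w_i-w_p)\le(w_1-w_p)^2/4$. Use this bound and integrate the middle eigenvalues over all ordered positive values. The density of $(w_1,w_p)$ is then at most
$$
\frac{(w_1-w_p)^{2p-3}(w_1w_p)^{(n-p-1)/2}e^{-(w_1+w_p)/2}}{4^{p-1}\Gamma(n-1)\Gamma(p-1)}.
$$

Put $T=w_1+w_p$ and $V=4w_1w_p/T^2$. Then $(w_1-w_p)^2=T^2(1-V)$ and $(w_1-w_p)\,dw_1dw_p=(T^2/4)\,dT\,dV$. In these variables the bound becomes $M_0$ times the joint density of independent variables
$$
T\sim\chi^2_{2(n+p-2)},\qquad V\sim\mathrm{Beta}(r/2,\,p-1), \tag{16}
$$
where
$$
M_0=2^{p-2}\prod_{j=0}^{p-2}\frac{n-1+j}{n-p+1+2j}.
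$$
Each ratio is nonincreasing in $n$, and at $n=p$ their product is $2^{p-2}$. Hence $M_0\le4^{p-2}$.

Let $0<s\le1$ and $\theta=1-s$. We have
$$
e^{\theta Z/2}=e^{\theta Y/2}\cdot V^{-\theta r/2}\cdot(2r/e)^{\theta r}\,T^{-\theta r}e^{\theta T/2}.
$$
The first factor has mean $s^{-(2p+1)/2}$. Under (16), the second has mean
$$
\prod_{j=0}^{p-2}\frac{r/2+j}{sr/2+j}\le s^{-(p-1)}.
$$
Since $n+p-2=r+2p-3$, the third has mean
$$
s^{-(2p-3)}\,\frac{(r/e)^r}{(sr/e)^{sr}}\,\frac{\Gamma(sr+2p-3)}{\Gamma(r+2p-3)}
\le s^{-(2p-3)}\,\frac{\Gamma(sr+1)\,(e/sr)^{sr}}{\Gamma(r+1)\,(e/r)^r}\le s^{-(2p-3)}.
$$
The last step holds because $\Gamma(x+1)(e/x)^x$ is increasing in $x>0$. Multiplying these bounds gives
$$
Ee^{\theta Z/2}\le4^ps^{-4p}. \tag{17}
$$

If $p>n$, then $w_1$ is distributed as the largest eigenvalue of an $n\times n$ Wishart matrix with $p$ degrees of freedom. Apply the density bound with $n$ and $p$ interchanged, and use $w_1\le T$. This gives
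$$
Ee^{\theta Z/2}\le4^{n-2}s^{-(2p+1)/2-(n+p-2)},
$$
so (17) holds again.

Finally take $s=[1+h/(4p)]^{-1}$, so that $sh\le4p$. By Markov's inequality,
$$
P(Z\ge2h)\le4^ps^{-4p}e^{-(1-s)h}\le\Big[\sqrt2\,e\Big(1+\frac h{4p}\Big)\Big]^{4p}e^{-h}.
$$
Since $\sqrt2\,e<4$, the lemma follows. $\square$

## References

[1] Anderson, T. W. (1951), "Classification by Multivariate Analysis," *Psychometrika*, 16, 31-50.

[2] Bickel, P. J., and Levina, E. (2004), "Some Theory for Fisher's Linear Discriminant Function, 'Naive Bayes', and Some Alternatives When There Are Many More Variables Than Observations," *Bernoulli*, 10, 989-1010.

[3] Brown, L. D., and Low, M. G. (1996), "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524-2535.

[4] Cai, T. T., and Zhang, L. (2019), "High Dimensional Linear Discriminant Analysis: Optimality, Adaptive Algorithm and Missing Data," *Journal of the Royal Statistical Society, Series B*, 81, 675-705.

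[5] Chen, Z., and Dongarra, J. J. (2005), "Condition Numbers of Gaussian Random Matrices," *SIAM Journal on Matrix Analysis and Applications*, 27, 603-620.

[6] Cox, H., Zeskind, R. M., and Owen, M. M. (1987), "Robust Adaptive Beamforming," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 35, 1365-1376.

[7] Das Gupta, S. (1965), "Optimum Classification Rules for Classification into Two Multivariate Normal Populations," *The Annals of Mathematical Statistics*, 36, 1174-1184.

[8] Davidson, K. R., and Szarek, S. J. (2001), "Local Operator Theory, Random Matrices and Banach Spaces," in *Handbook of the Geometry of Banach Spaces* (Vol. 1), Amsterdam: North Holland, pp. 317-366.

[9] DiPillo, P. J. (1976), "The Application of Bias to Discriminant Analysis," *Communications in Statistics, Part A–Theory and Methods*, 5, 843-854.

[10] Dobriban, E., and Wager, S. (2018), "High-Dimensional Asymptotics of Prediction: Ridge Regression and Classification," *The Annals of Statistics*, 46, 247-279.

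[11] Donoho, D. L., and Ghorbani, B. (2018), "Optimal Covariance Estimation for Condition Number Loss in the Spiked Model," arXiv:1810.07403.

[12] Friedman, J. H. (1989), "Regularized Discriminant Analysis," *Journal of the American Statistical Association*, 84, 165-175.

[13] Gutman, M. (1989), "Asymptotically Optimal Classification for Multiple Tests with Empirically Observed Statistics," *IEEE Transactions on Information Theory*, 35, 401-408.

[14] Li, H., Jiang, T., and Zhang, K. (2006), "Efficient and Robust Feature Extraction by Maximum Margin Criterion," *IEEE Transactions on Neural Networks*, 17, 157-165.

[15] Loh, W.-L. (1993), "On Linear Discriminant Analysis with Adaptive Ridge Classification Rules," Technical Report 93-7, Purdue University, Dept. of Statistics.

[16] Merhav, N., and Ziv, J. (1991), "A Bayesian Approach for Classification of Markov Sources," *IEEE Transactions on Information Theory*, 37, 1067-1071.

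[17] Minsker, S., Ndaoud, M., and Shen, Y. (2021), "Minimax Supervised Clustering in the Anisotropic Gaussian Mixture Model: A New Take on Robust Interpolation," arXiv:2111.07041.

[18] Muirhead, R. J. (1982), *Aspects of Multivariate Statistical Theory*, New York: Wiley.

[19] Reed, I. S., Mallett, J. D., and Brennan, L. E. (1974), "Rapid Convergence Rate in Adaptive Arrays," *IEEE Transactions on Aerospace and Electronic Systems*, 10, 853-863.

[20] Shao, J., Wang, Y., Deng, X., and Wang, S. (2011), "Sparse Linear Discriminant Analysis by Thresholding for High Dimensional Data," *The Annals of Statistics*, 39, 1241-1265.

[21] Wang, C., and Jiang, B. (2018), "On the Dimension Effect of Regularized Linear Discriminant Analysis," *Electronic Journal of Statistics*, 12, 2709-2742.
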